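# Exact posterior sampling with mixed Poisson diffusion models and a Poisson analogue of the KLS bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed Poisson diffusion model (MPDM) samples the posterior of a Poisson denoising problem exactly, but in tomography and deblurring it has been used through heuristics. We show that its denoiser, at a single noise level, drives a Markov chain that is exact for every non-negative affine forward operator. For every log-concave prior, every such operator and every observation, we determine the warm-start mixing time of this chain up to polylogarithmic terms. It is the time that the theory of the EM algorithm predicts under a Gaussian approximation, even at counts too low for that approximation to hold.

The main ingredient is an analogue of the Kannan–Lovász–Simonovits (KLS) bound in the Fisher–Rao geometry of Poisson noise. As an application, when the prior is a mixture of log-concave laws, every such inverse problem reduces to Poisson denoising with polynomially many calls, from a cold start and with a learned denoiser.

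## 1 Introduction

In emission tomography and astronomical imaging, an image $X\in\mathbb R_+^d$ with prior $\pi$ is observed through photon counts

$$Y\sim\mathrm{Pois}(AX+r),\qquad A\in\mathbb R_+^{d_y\times d},\quad r\in\mathbb R_+^{d_y}. \tag{1}$$

Pellerin, Durmus, Berger and Barat (2026) proposed to represent $\pi$ by a diffusion model whose noise is also Poissonian. When $A$ is a multiple of the identity and $r=0$, their algorithm PDPS samples the posterior $\pi^y$ by shifting the inputs of the denoiser. For other operators they adapt guidance and splitting methods from Gaussian diffusion. These adaptations do not target $\pi^y$ exactly and have no convergence guarantee.

We ask whether an MPDM can solve (1) exactly, and how fast. Some assumption on the prior is to be expected, since the Gaussian version of the problem is hard in general (Gupta et al., 2024; Bruna and Han, 2024). Even log-concave priors are not covered by the usual theory. At low counts the posterior is far from Gaussian and has mass near the boundary of the orthant, where the Poisson Fisher information diverges.

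The paper makes three contributions.

- In Section 2, we prove a Poincaré inequality for log-concave laws in the Poisson geometry (Theorem 1). Up to logarithms, its constant is given by the mean and covariance alone.
- In Section 3, we give two exact samplers for (1) and prove matching upper and lower bounds on their mixing times (Theorem 2). We assume no smoothness or strong convexity of the prior, no conditioning of $A$, and no positive background.
- We then treat multimodal priors, learned denoisers and cold starts together (Theorem 3). The denoiser only needs to be accurate on average under its training distribution.

**Notation.** The letters $c,C$ denote positive universal constants that may change between lines. We identify a density $\nu$ with its measure and write $\nu(f)=\int f\,\mathrm d\nu$. The Euclidean norm is $|\cdot|$, and $e_1,\dots,e_d$ is the canonical basis. All priors have a density and a finite mean. Proofs are in the appendices.

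## 2 Isoperimetry of mixed Poisson processes

### 2.1 A Poincaré inequality in the Poisson geometry

**Mixed Poisson processes.** Given $X\sim\pi$, let $(Z_t)_{t\ge0}$ be a Poisson process with rate $X$. The law of $X$ given $Z_t=z$ is $\pi_t(\mathrm dx|z)\propto x^z\mathrm e^{-t\|x\|_1}\pi(\mathrm dx)$, where $x^z=\prod_ix_i^{z_i}$. Its mean is the Poisson denoiser,

$$[K_t^\pi(z)]_i=\frac{\mathcal M_t(z+e_i)}{\mathcal M_t(z)},\qquad \mathcal M_t(z)=\int x^z\mathrm e^{-t\|x\|_1}\pi(\mathrm dx). \tag{2}$$

The Fisher information of $Z_t$ at $x$ is $\mathrm{diag}(t/x_i)$. In an inverse problem, $t$ will be replaced by a function of $x$ of the following form.

**Definition 1.** Let $\nu$ be a log-concave probability density on $\mathbb R_+^d$, with mean $m$ and covariance $\Sigma$. A non-zero affine function $\ell$ with non-negative coefficients is *removable* if $\nu/\ell$ is log-concave and integrable. An *exposure* is a family of positive functions

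$$\beta_i(x)=\sum_j\gamma_{ji}/\ell_j(x),\qquad 1\le i\le d,$$

where the sum is finite, $\gamma_{ji}\ge0$ and each $\ell_j$ is removable. We set

$$\Lambda=\lambda_{\max}\big(\Sigma\,\mathrm{diag}(\beta_i(m)/m_i)\big). \tag{3}$$

Positive constants are always removable. For $\beta\equiv1$ we write $\chi(\nu)$ for (3), a multivariate variance-to-mean ratio.

**Theorem 1.** *In the setting of Definition 1, for every $\delta\in(0,1)$ and every smooth $f:(0,\infty)^d\to[-1,1]$,*

$$\mathrm{Var}_\nu(f)\le C\Lambda\log^5(2d/\delta)\int\sum_{i=1}^d\frac{x_i}{\beta_i(x)}\,(\partial_if)^2\,\mathrm d\nu+\delta. \tag{4}$$

For a log-concave $\pi$ and $h:\mathbb N^d\to[-1,1]$, this gives (see Lemma 4)

$$\mathrm{Var}\,h(Z_t)\le\big(1+Ct\chi(\pi)\log^5(2d/\delta)\big)\,\mathbb E\,\mathrm{Var}(h(Z_t)|X)+\delta.$$

The best constant for linear $h$ is $1+t\chi(\pi)$, so linear statistics are nearly extremal. The next example shows that both corrections in (4) are needed.

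**Example 1.** Take $\beta\equiv1$, and let $U_1,\dots,U_d$ be uniform on $[0,1]$, all variables being independent.

(i) Let $X_i=U_i+S/\sqrt d$ with $S$ uniform on $[1,2]$, so that $\chi\le1/3$. The statistic $F=\sum_i(1+\log X_i)/(\sqrt d\log d)$ tends to $S/2$ in probability. Thus $f=\sin F$ has variance bounded below, while the integral in (4) is $O(1/\log d)$. A factor $\log d$ is therefore necessary.

(ii) Let $X_i=S+\eta U_i$, where $S$ has density proportional to $\mathrm e^{s\sqrt d}$ on $[0,1]$ and $\eta$ is small enough. Again $\chi\le C$. Take $f=\phi(\|x\|_1/\sqrt d)$, with $\phi=1$ on $[0,1/2]$ and $\phi=0$ on $[1,\infty)$. The variance is at least $c\,\mathbb P(S\le d^{-1/2})$, and the integral is at most $Cd^{-1/2}\,\mathbb P(S\le d^{-1/2})$. Removing $\delta$ therefore costs a factor of order $\sqrt d$.

**Idea of the proof.** One cannot replace $x_i$ by $m_i$ pointwise, since a typical sample may have coordinates of order $m_i/d$. Instead, we bound the variance by $\nu(\langle u,\nabla f\rangle)$ for a vector field $u$ whose Jacobian has a dimension-free Hilbert–Schmidt norm. We then prove a Hardy inequality, which prevents each $u_i$ from concentrating where $\beta_i(x)/x_i$ is large. The Hilbert–Schmidt bound lets us sum these $d$ inequalities without loss.

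### 2.2 Related work and comparison with diffusion models

**Comparison with Gaussian noise.** The Euclidean counterpart of Theorem 1 is the conjecture of Kannan, Lovász and Simonovits (1995). We use the logarithmic bound of Klartag (2023), which accounts for one of the five logarithms; any better Euclidean bound can be substituted. With Gaussian noise, a Poincaré inequality controls the chain that alternates noising and denoising (Chen et al., 2022). There the Fisher information is constant, so the difficulty addressed here does not arise.

**Related works.** Weighted Poincaré inequalities on the orthant were obtained by Klartag (2013) and Kolesnikov and Milman (2016) under additional convexity or monotonicity conditions. Gu, Shi and Tian (2026) analyse a non-Euclidean proximal sampler assuming a weighted Poincaré inequality. Chen and Wang (2026) use Poisson localization for ultra-log-concave laws, which are under-dispersed, whereas mixed Poisson laws are over-dispersed. The form of (4) is the weak Poincaré inequality of Röckner and Wang (2001). Transferring such an inequality to a data augmentation chain through the law of total variance is a known device; see, for instance, arXiv:2612.29319.

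Latent photon origins go back to Shepp and Vardi (1982). They are sampled, for explicit priors, by Sitek (2008) and Filipović et al. (2019). Adding unobserved events to simplify a Poisson likelihood follows Adams, Murray and MacKay (2009). Our samplers combine these ideas with (2). Approximate splitting methods for Poisson likelihoods are developed by Dobigeon, Fall and Barat (2026).

The closest mixing result we know for (1) is that of Wang, Chen and Chewi (2026). They prove a Poincaré inequality for the posterior restricted to a neighbourhood of its mode, in a large-sample regime. Sahu and Roberts (1999) relate the rates of EM and Gibbs sampling under a Gaussian approximation. For Gaussian measurements, Xun, Gupta and Price (2025) sample posteriors of log-concave priors with learned scores. Particle methods for mixtures are analysed by Lee and Santana-Gijzen (2024).

## 3 Poisson Bayesian inverse problems

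Write $\ell_j(x)=(Ax+r)_j$, assumed not identically zero, and $s_i=\sum_{j=1}^{d_y}A_{ji}$. Fix a noise level $t>0$ with $t\ge\max_is_i$.

**Reduction to Poisson denoising.** Add a background pixel $i=0$, with $X_0=1$ and $A_{j0}=r_j$. Add also an unobserved detector $j=0$, with $A_{0i}=t-s_i$ for $i\ge1$ and $A_{00}=0$. Given $X$, let $N_{ji}\sim\mathrm{Pois}(A_{ji}X_i)$ be independent, and set

$$Y_j=\sum_{i\ge0}N_{ji}\quad(j\ge1),\qquad Z_i=\sum_{j\ge0}N_{ji}\quad(i\ge1).$$

Then $Y$ follows (1), and $(X,Z)$ has the law of $(X,Z_t)$. The law of $X$ given $N$ is $\pi_t(\cdot|Z)$, which PDPS samples. It therefore suffices to sample the array $N$ given its row sums.

**Two exact samplers.** For a set $J\subseteq\{1,\dots,d_y\}$ of observed rows, let $\mathbb Q_J$ be the law of $N$ given $Y_j=y_j$, $j\in J$. Unless stated otherwise, $J=\{1,\dots,d_y\}$. Write $K_i=[K_t^\pi]_i$ and $K_0=1$.

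> **Algorithm 1 (photon sampler, continuous time).**
> 1. Each photon is removed at rate one.
> 2. A photon removed from a row $j\in J$ is immediately put back in cell $(j,i)$ with probability proportional to $A_{ji}K_i(z)$. Here $z$ is the vector of column sums after the removal.
> 3. For $j\notin J$, photons are added to cell $(j,i)$ at rate $A_{ji}K_i(Z)$.

> **Algorithm 2 (block sampler, one step).**
> 1. Draw $X\sim\pi_t(\cdot|Z)$ by PDPS.
> 2. For $j\in J$, allocate the $y_j$ photons independently, with probabilities proportional to $A_{ji}X_i$.
> 3. For $j\notin J$, draw $N_{ji}\sim\mathrm{Pois}(A_{ji}X_i)$.

Algorithm 1 has no step size and uses at most two denoiser calls per jump.

**Proposition 1.** *For every prior, both chains are irreducible and reversible with respect to $\mathbb Q_J$. Algorithm 1 does not explode, and its mean jump rate at stationarity is at most $2\,\mathbb Q_J(\|N\|_1)$.*

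**Mixing time.** Given $X=x$ and the observed rows, $Z_i$ has mean $x_i\beta_i(x)$, where

$$\beta_i(x)=\sum_{j\notin J}A_{ji}+\sum_{j\in J}\frac{y_jA_{ji}}{\ell_j(x)}. \tag{5}$$

Let $\Lambda$ be given by (3), with this $\beta$ and with $\nu=\pi^y$. Let $T_{\rm mix}(M,\varepsilon)$ be the time needed to come within $\varepsilon$ of $\mathbb Q_J$ in total variation, from every initial law bounded by $M\mathbb Q_J$.

**Theorem 2.** *Let $\pi$ be log-concave. For all $A,r,y,t$ as above, all $M\ge2$ and all $\varepsilon\le1/4$, both samplers satisfy*

$$c\Lambda-C\log^2(2d)\ \le\ T_{\rm mix}(M,\varepsilon)\ \le\ C(1+\Lambda)\log^6(dM/\varepsilon).$$

The matrix $\mathrm{diag}(\beta_i(m)/m_i)$ is the complete-data information at the posterior mean. Hence $\Lambda$ is the relaxation time of EM given by Dempster, Laird and Rubin (1977), with the inverse observed information replaced by the posterior covariance. Theorem 2 shows that this prediction is valid at every count level. The next result makes it more explicit.

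**Proposition 2.** *Let $\pi$ be log-concave and $\bar z_i=\mathbb Q_J(Z_i)$.*

1. *One has $\frac12m_i\beta_i(m)\le\bar z_i\le64\,m_i\beta_i(m)$ and $\Lambda\le2\sum_i\bar z_i$.*
2. *If $\pi(x)/\prod_ix_i^\alpha$ is log-concave for some $\alpha>0$, then $\Lambda\le(4/\alpha)\max_i\bar z_i$.*
3. *If $\pi(x)\mathrm e^{B\|x\|_1}$ is non-decreasing in each coordinate, then $(t-\max_is_i)\chi(\pi^y)\le\Lambda\le(t+B)\chi(\pi^y)$.*

**Example 2.** Multiply a Gamma prior of fixed shape greater than one by $\mathrm e^{-V}$, where $V\ge0$ is any convex penalty, such as total variation. By item 2, the number of PDPS runs needed from a warm start is at most of order $1+\max_i\bar z_i$, up to logarithms. Only the count in the brightest pixel matters, however ill-posed $A$ is.

**Multimodal priors and learned denoisers.** To dispense with the warm start, we reveal the detectors one at a time, as in multilevel splitting (Cérou et al., 2012).

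> **Algorithm 3 (cold start, $n_p$ particles).**
> 1. Draw $n_p$ independent copies of $Z_t$ with the MPDM. Complete each into an array by sending each photon of pixel $i$ to row $j$ with probability $A_{ji}/t$, and adding background photons.
> 2. For $j=1,\dots,d_y$, keep the arrays whose $j$-th row sum is $y_j$, aborting if there are none. Resample $n_p$ of them with replacement. Run Algorithm 1 from each for time $\tau$, with $J=\{1,\dots,j\}$.
> 3. Return the column sums $\hat Z$ of the first array.

**Theorem 3.** *Let $\pi$ be a mixture of $n_\pi$ log-concave densities, let $\bar n=t\,\mathbb E\|X\|_1+\|r\|_1$, and let $\varepsilon\in(0,1)$. One can choose $n_p$, $\tau$, $1/\eta$ and a budget of denoiser calls for step 2, all at most*

$$\big(2n_\pi d_y(1+\bar n)\log(2d)/\varepsilon\big)^C,$$

*so that the following holds. Suppose the draws in step 1 are within $\eta$ of $\mathrm{Law}(Z_t)$ in total variation, and $K_t^\pi$ is replaced by a positive function $k_t^\theta$ with*

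$$t\,\mathbb E\|k_t^\theta(Z_t)-K_t^\pi(Z_t)\|_1\le\eta.$$

*Then, for $Y$ drawn from (1), $\mathbb E\,\mathrm{TV}\big(\mathrm{Law}(\hat Z|Y),\mathrm{Law}(Z|Y)\big)\le\varepsilon$.*

A draw from $\pi_t(\cdot|\hat Z)$ is thus within $\varepsilon$ of $\pi^Y$ on average. The algorithm does not use the components of the mixture, whose weights and separations are arbitrary.

## 4 Conclusion

The Poisson denoiser suffices for exact posterior sampling under every non-negative affine operator. For log-concave priors, the speed of the resulting chains is determined by the first two posterior moments. We have not optimized the logarithms or the polynomial in Theorem 3, and we report no experiments. It remains open whether, for typical data and every log-concave prior, $\Lambda$ is at most $1+t\chi(\pi)$ up to logarithms.

## A Background on log-concave measures

We use four known facts.

**(F1)** A non-negative log-concave random variable $\xi$ with positive mean satisfies $\mathbb E\xi^2\le2(\mathbb E\xi)^2$, and $\mathbb P(\xi\le s\,\mathbb E\xi)\le s$ for $0<s<1$ (Barlow and Proschan, 1975, Chapter 4).

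**(F2)** A log-concave density $g$ on $\mathbb R$ with mean $s_0$ and variance $\sigma^2$ satisfies $\sup g\le\mathrm e\,g(s_0)$ (Fradelizi, 1997) and $\sup g\le1/\sigma$ (Lovász and Vempala, 2007, Lemma 5.5).

**(F3)** There is $\kappa$ with $1\le\kappa\le C\log(2d)$ such that every log-concave $\nu$ on $\mathbb R^d$ with covariance at most $2\mathrm I_d$ satisfies $\mathrm{Var}_\nu f\le\kappa\,\nu(|\nabla f|^2)$ (Klartag, 2023). Consequently, $\nu(\mathrm e^{|\varphi|/\sqrt\kappa})\le6$ for every centred $1$-Lipschitz $\varphi$ (Bakry et al., 2014, Section 4.4).

**(F4)** Let $\mu$ be a log-concave probability density with bounded support, and let $F$ be bounded and measurable on that support. There are a $1$-Lipschitz function $\varphi$ and a representation of $\mu$ as a mixture of probability measures $\mu_I$, called needles, such that $\mu_I(F)=\mu(F)$. Each needle is either a Dirac mass or has a log-concave density on a segment along which $\varphi$ is an arclength parameter.

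For $d\ge2$, (F4) follows from Klartag (2017, Theorems 1.2 and 1.5). Apply them to Lebesgue measure on the interior of the support and to the function $(F-\mu(F))\mu$, then reweight the needles by $\mu$. For $d=1$, take a single needle.

**Lemma 1.** *Let $\mu$ be a log-concave probability density, let $p,q$ be affine and positive $\mu$-almost everywhere, and let $\nu=q\mu/\mu(q)$. Then $\frac12\nu(p)\le\mu(p)\le32\,\nu(p)$ and $\mu(q)\le\nu(q)$.*

*Proof.* We have $\nu(p)=\mu(pq)/\mu(q)$. By Cauchy–Schwarz and (F1), $\mu(pq)\le2\mu(p)\mu(q)$. By (F1), the event $\{p\ge\mu(p)/4,\ q\ge\mu(q)/4\}$ has $\mu$-probability at least $1/2$, so $\mu(pq)\ge\mu(p)\mu(q)/32$. The last claim is $\mu(q)^2\le\mu(q^2)$. ∎

## B The Poincaré inequality: proofs of Section 2

### B.1 A Hardy inequality

**Lemma 2.** *Let $\nu$ be a log-concave probability density with bounded support and identity covariance. Let $0<\rho\le1/16$ and $L=\log(1/\rho)$. Let $p,q$ be affine functions that are at least $\rho$ on the support, with $\nu(p),\nu(q)\ge1/2$ and with $\nu/q$ log-concave. Then every smooth bounded $w$ satisfies*

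$$\nu\Big(\frac{w^2}{pq}\Big)\le CL\,\nu(w^2)+C\kappa L^4\,\nu(|\nabla w|^2)+\rho^2\|w\|_\infty^2.$$

*Proof.* Let $\mu$ be the probability density proportional to $\nu/q$. The claim is equivalent to

$$\mu(w^2/p)\le CL\,\mu(qw^2)+C\kappa L^4\mu(q|\nabla w|^2)+\mu(q)\rho^2\|w\|_\infty^2. \tag{6}$$

By Lemma 1, $\mu(p),\mu(q)\ge1/4$. Then (F1) gives $\mu(\min(p,q))\ge c_0:=1/32$. Apply (F4) with $F=\min(p,q)$, and normalize $\varphi$ by $\nu(\varphi)=0$. As $p$ and $q$ are affine, both are at least $c_0$ at the barycentre of each needle. On a Dirac needle, $w^2/p\le c_0^{-2}qw^2$. On the other needles we use the coordinate $s=\varphi-\mu_I(\varphi)$, which vanishes at the barycentre.

*Far from the barycentre.* Set $R=10\sqrt\kappa L$. Jensen's inequality gives $\mu_I(\mathrm e^{|s|/(2\sqrt\kappa)})\le\mu_I(\mathrm e^{|\varphi|/\sqrt\kappa})$. Since $\mu\le\mu(q)\nu/\rho$, (F3) yields

$$\mu(|s|>R)\le6\mu(q)\rho^{-1}\mathrm e^{-5L}=6\mu(q)\rho^4.$$

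As $p\ge\rho$, this region contributes at most $\mu(q)\rho^2\|w\|_\infty^2$ to the left side of (6).

*Near the barycentre.* Fix a needle with density $g$. By symmetry we treat the part $0<s<D$, where $D$ is the smaller of $R$ and the right endpoint of the needle. Since $p$ and $q$ are affine and positive there,

$$\min(p,q)\ge\omega(s):=\max\{\rho,\ c_0(1-s/D)\},\qquad\int_0^D\frac{\mathrm ds}{\omega(s)}\le CDL.$$

For $0\le s'\le s$, log-concavity and (F2) give $g(s')\ge\min(g(0),g(s))\ge g(s)/\mathrm e$.

Let $s'<D/2<s$, and write $\dot w$ for the derivative along the needle. By Cauchy–Schwarz,

$$w(s)^2\le2w(s')^2+CDL\int_0^s\omega\dot w^2.$$

Multiply by $g(s)$ and average over $s'\in(0,D/2)$ to obtain

$$g(s)w(s)^2\le\frac CD\int_0^{D/2}gw^2+CDL\int_0^Dg\omega\dot w^2.$$

Integrate against $1/\omega(s)$ over $(D/2,D)$. On $(0,D/2)$, use $\omega\ge c_0/2$. This gives

$$\int_0^D\frac{gw^2}{\omega}\le CL\int_0^Dg\omega w^2+CR^2L^2\int_0^Dg\omega\dot w^2.$$

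Since $\omega\le\min(p,q)$ and $|\dot w|\le|\nabla w|$, averaging over the needles proves (6). ∎

### B.2 A regular vector field

The next lemma is a version of the Bochner method used by Klartag (2009).

**Lemma 3.** *Let $\nu$ be a probability density with compact support and identity covariance. Suppose $\nu\mathrm e^\Psi$ is log-concave for a smooth convex $\Psi$ on $\mathbb R^d$. Let $f$ be smooth near the support, with $|f|\le1$ on the support and $v=\mathrm{Var}_\nu f>0$. There is a smooth vector field $u$ such that $|u|\le3\sqrt\kappa$ and*

$$\nu(\langle u,\nabla f\rangle)\ge\frac v4,\qquad\nu(|u|^2)\le\kappa v,\qquad\nu\big(\|\nabla u\|_{\rm HS}^2+\langle u,\nabla^2\Psi\,u\rangle\big)\le2v.$$

*Proof.* Extend $f$ from the support to a smooth compactly supported function bounded by $2$. Write $\nu=\mathrm e^{-V-\Psi}$. Let $V_k$ be the function $\inf_{x'}\{V(x')+k|x-x'|\}$, mollified at scale $k^{-2}$, minus $1/k$. It is smooth and convex, is at most $V$, and tends to $V$ almost everywhere.

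By dominated convergence, the probability densities $\nu_k\propto\mathrm e^{-V_k-\Psi}$ converge to $\nu$ in total variation and in second moments. Moreover, $\nu\le(1+o(1))\nu_k$. For large $k$, (F3) applies to $\nu_k$, and $v_k=\mathrm{Var}_{\nu_k}f$ tends to $v$.

Let $\mathcal L$ be the Langevin generator of $\nu_k$, and set

$$h=(\kappa^{-1}-\mathcal L)^{-1}f=\int_0^\infty\mathrm e^{-s/\kappa}\mathrm e^{s\mathcal L}f\,\mathrm ds,\qquad u=\nabla h.$$

Convexity of the potential gives $|\nabla\mathrm e^{s\mathcal L}f|\le\|f\|_\infty/\sqrt{2s}$ (Bakry et al., 2014, Theorem 4.7.2). Hence $|u|\le3\sqrt\kappa$.

On centred functions, the spectrum of $-\mathcal L$ lies in $[1/\kappa,\infty)$. The spectral theorem therefore gives

$$\nu_k(\langle u,\nabla f\rangle)\ge v_k/2,\qquad\nu_k(|u|^2)\le\kappa v_k/4,\qquad\nu_k((\mathcal Lh)^2)\le v_k.$$

By the integrated Bochner formula, $\nu_k(\|\nabla u\|_{\rm HS}^2+\langle u,\nabla^2\Psi\,u\rangle)\le\nu_k((\mathcal Lh)^2)$.

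For large $k$, the upper bounds pass to $\nu$ because $\nu\le(1+o(1))\nu_k$. The lower bound passes to $\nu$ because $\langle u,\nabla f\rangle$ is bounded uniformly in $k$. ∎

### B.3 Proof of Theorem 1

**Truncation.** Set $\rho=\delta/(16d)$, $L=\log(1/\rho)$ and $\mathsf B=\prod_i[\rho m_i,m_i/\rho]$. Let $\nu'=\nu(\cdot|\mathsf B)$. By (F1) and Markov's inequality, $\nu(\mathsf B^c)\le2d\rho=\delta/8$. Thus $\nu'\le2\nu$, and the covariance $S^2$ of $\nu'$, with $S$ symmetric, is at most $2\Sigma$.

Let $p_i=x_i/m_i$ and $q_j=\ell_j/\ell_j(m)$. These functions are at least $\rho$ on $\mathsf B$, because $\ell_j$ has non-negative coefficients. Their $\nu$-means equal one. By Cauchy–Schwarz and (F1), their $\nu'$-means are at least $1-\sqrt{2\nu(\mathsf B^c)}\ge1/2$. Also, $\nu'/q_j$ is log-concave. Hence Lemma 2 applies to $(\nu',p_i,q_j)$ in the coordinates $S^{-1}x$. We write $\tilde\nabla$ for the gradient in these coordinates.

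**Summing the Hardy inequalities.** Let $v=\mathrm{Var}_{\nu'}f$. Since $\mathrm{Var}_\nu f\le v+4\nu(\mathsf B^c)\le v+\delta/2$, we may assume $v>d\rho^2$. Lemma 3 with $\Psi=0$ gives a field $\tilde u$ in the coordinates $S^{-1}x$. Put $u=S\tilde u$. By Cauchy–Schwarz,

$$\frac{v^2}{16}\le\nu'\Big(\sum_iu_i\,\partial_if\Big)^2\le\nu'\Big(\sum_i\frac{\beta_iu_i^2}{x_i}\Big)\,\nu'\Big(\sum_i\frac{x_i(\partial_if)^2}{\beta_i}\Big). \tag{7}$$

Let $G=\mathrm{diag}(\beta_i(m)/m_i)$. By Lemma 2, the first factor on the right satisfies

$$\sum_{i,j}\frac{\gamma_{ji}}{m_i\ell_j(m)}\,\nu'\Big(\frac{u_i^2}{p_iq_j}\Big)\le\sum_iG_{ii}\Big(CL\,\nu'(u_i^2)+C\kappa L^4\nu'(|\tilde\nabla u_i|^2)+\rho^2\|u_i\|_\infty^2\Big).$$

The matrix $SGS$ has operator norm at most $2\Lambda$. Therefore

$$\sum_iG_{ii}u_i^2\le2\Lambda|\tilde u|^2,\qquad\sum_iG_{ii}|\tilde\nabla u_i|^2\le2\Lambda\|\tilde\nabla\tilde u\|_{\rm HS}^2,\qquad\sum_iG_{ii}\|u_i\|_\infty^2\le18\,d\kappa\Lambda.$$

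By Lemma 3, the first factor in (7) is at most $C\Lambda\kappa(L^4v+d\rho^2)\le C\Lambda\kappa L^4v$. Divide (7) by $v$, and use $\nu'\le2\nu$ and $\kappa L^4\le C\log^5(2d/\delta)$. ∎

## C Sampling algorithms: proofs of Section 3

In Sections C.1 to C.3, expectations are conditional on the observed rows, and $\nu$ is the corresponding posterior of $X$.

### C.1 Exactness and Dirichlet forms

**Proof of Proposition 1.** Label the photons of the observed rows, and let $(j_k,i_k)$ be the cell of photon $k$. After integrating out $X$, a labelled configuration has probability proportional to

$$\mathcal M_t(Z)\prod_kA_{j_ki_k}\prod_{j\notin J}\prod_i\frac{A_{ji}^{N_{ji}}}{N_{ji}!}.$$

By (2), step 2 of Algorithm 1 redraws $i_k$ from its conditional law. Again by (2), additions and removals in the other rows satisfy detailed balance. Since $K_i>0$, the chain is irreducible on the support of $\mathbb Q_J$.

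The mean removal rate is $\mathbb Q_J(\|N\|_1)<\infty$, and by detailed balance the mean addition rate is no larger. The embedded jump chain thus has a finite invariant measure. It is recurrent, which excludes explosion.

Algorithm 2 is the two-block Gibbs sampler for $(X,N)$. It is reversible and reaches every state in one step. ∎

The Dirichlet form of Algorithm 2 is $\mathcal D_0(h)=\mathbb E\,\mathrm{Var}(h(N)|X)$. That of Algorithm 1 is

$$\mathcal D(h)=\sum_k\mathbb E\,\mathrm{Var}(h(N)|N^{-k})+\sum_{j\notin J}\sum_i\mathbb E\big[A_{ji}K_i(Z)\,(h(N+e_{ji})-h(N))^2\big], \tag{8}$$

where $N^{-k}$ is the configuration without photon $k$, and $e_{ji}$ is one photon in cell $(j,i)$.

**Lemma 4.** *For every prior, $\mathcal D_0\le\mathcal D$. If $\pi$ is log-concave, $|h|\le1$ and $\delta\in(0,1)$, then*

$$\mathrm{Var}_{\mathbb Q_J}h\le\mathsf T\,\mathcal D_0(h)+\delta,\qquad\mathsf T=1+C\Lambda\log^5(2d/\delta).$$

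*Proof.* Given $X$, the labelled photons and the unobserved cells are independent. Apply the Efron–Stein inequality, and bound the variance in each unobserved cell by the Poisson Poincaré inequality. This gives (8) with two changes: the variances are also conditioned on $X$, and $K_i(Z)$ is replaced by $X_i$. Dropping the conditioning can only increase the first sum, and $\mathbb E[X_i|N]=K_i(Z)$. Hence $\mathcal D_0\le\mathcal D$.

Let $H(x)=\mathbb E[h(N)|X=x]$. The law of $N$ given $X=x$ is an exponential family with parameter $\log x$ and statistic $Z$. So $H$ is smooth, and $x_i\partial_iH=\mathrm{Cov}(h,Z_i|X=x)$.

Given $X=x$, the vector $Z$ is a sum of independent multinomial and Poisson vectors. Its covariance is therefore at most $\mathrm{diag}(x_i\beta_i(x))$. By Cauchy–Schwarz,

$$\sum_i\frac{x_i}{\beta_i(x)}(\partial_iH)^2\le\mathrm{Var}(h(N)|X=x).$$

If $\pi$ is log-concave, so is $\nu\propto\pi\prod_{j\in J}\ell_j^{y_j}\mathrm e^{-\ell_j}$, and each $\ell_j$ with $j\in J$ and $y_j\ge1$ is removable. Thus (5) is an exposure. Apply Theorem 1 to $H$, and use $\mathrm{Var}\,h=\mathcal D_0(h)+\mathrm{Var}_\nu H$.

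If some $\beta_i$ vanishes identically, then $\partial_iH=0$. In that case, replace $\beta_i$ by a positive constant and let it tend to zero. ∎

### C.2 Proof of Proposition 2

*Item 1* holds for every $J$. Let $\ell_j$ be removable and $\mu\propto\nu/\ell_j$. By Lemma 1, $\nu(x_i/\ell_j)=\mu(x_i)/\mu(\ell_j)$ lies between $1/2$ and $64$ times $m_i/\ell_j(m)$. Since $\bar z_i=\nu(x_i\beta_i)$, the first claim follows. By (F1), $\Sigma_{ii}\le m_i^2$. Bounding $\Lambda$ by the trace gives $\Lambda\le\sum_im_i\beta_i(m)\le2\sum_i\bar z_i$.

*Item 2.* The potential of $\nu$ is the sum of $-\alpha\sum_i\log x_i$ and a convex function. The Brascamp–Lieb inequality, applied to linear functions, and (F1) give

$$\Sigma\preceq\alpha^{-1}\mathrm{diag}(\nu(x_i^2))\preceq2\alpha^{-1}\mathrm{diag}(m_i^2).$$

Conclude with item 1.

*Item 3.* Write $\beta_i=t-s_i+b_i$ with $b_i\ge0$, which gives the lower bound. For $u>0$,

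$$\nu(x+ue_i)\ge\nu(x)\,\mathrm e^{-(B+s_i)u}\,(1+ub_i(x)).$$

Integrating over the orthant and letting $u\to0$ yields $\nu(b_i)\le B+s_i$. Since $b_i$ is convex, $\beta_i(m)\le t+B$. ∎

### C.3 Proof of Theorem 2

**Upper bound.** Let $Mh_\tau$ be the density of the chain at time $\tau$ with respect to $\mathbb Q_J$, so that $0\le h_\tau\le1$. For Algorithm 1, the derivative of $\mathrm{Var}\,h_\tau$ is $-2\mathcal D(h_\tau)$. For Algorithm 2, one step decreases this variance by at least $\mathcal D_0(h_\tau)$. In both cases, Lemma 4 gives

$$\mathrm{Var}\,h_\tau\le\mathrm e^{-\tau/\mathsf T}+\delta.$$

The total variation distance is at most $\frac M2(\mathrm{Var}\,h_\tau)^{1/2}$. Take $\delta=(\varepsilon/M)^2$ and $\tau=\lceil2\mathsf T\log(M/\varepsilon)\rceil$.

**Lower bound.** We construct a slowly moving linear statistic of $Z$ that is close to a linear statistic of $X$. Assume $\Lambda>0$, and use the truncation $\nu'$ of Section B.3 with $\delta=1/100$.

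*Step 1: the statistic.* By Jensen's inequality and $\nu'\le2\nu$, we have $\nu'(\beta_i)\ge\beta_i(m)/2$. By (3), there is therefore $v\in\mathbb R^d$ with

$$\sum_iv_i^2m_i\beta_i(m)=1,\qquad\mathrm{Var}_\nu\xi\ge\Lambda/4,\quad\text{where }\xi(x)=\sum_iv_i\,\nu'(\beta_i)\,x_i.$$

Let $h(N)=\sum_iv_iZ_i$. Bounding each variance in (8) by a second moment and using Proposition 2, we get

$$\mathcal D_0(h)\le\mathcal D(h)\le\sum_iv_i^2\bar z_i\le64. \tag{9}$$

Moreover, $\mathbb E[h(N)|X]=\xi(X)+\Delta(X)$, where

$$\Delta=\sum_{j\in J}y_jw_j\big(\ell_j^{-1}-\nu'(\ell_j^{-1})\big),\qquad w_j(x)=\sum_{i\ge1}A_{ji}v_ix_i.$$

*Step 2: the remainder is small.* On $\mathsf B$, the function $-\sum_jy_j\log\ell_j$ agrees with a smooth convex function $\Psi$ on $\mathbb R^d$, obtained by modifying $-\log$ below the range of each $\ell_j$. The function $\nu'\mathrm e^\Psi$ is log-concave. Apply Lemma 3 to a multiple of a smooth function $F$, and then Cauchy–Schwarz. This shows that

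$$\tilde\nabla F=\mathbf a+\sum_jy_jb_j\frac{\tilde\nabla\ell_j}{\ell_j}\quad\Longrightarrow\quad\mathrm{Var}_{\nu'}F\le C\kappa\,\nu'(|\mathbf a|^2)+C\sum_jy_j\,\nu'(b_j^2). \tag{10}$$

For $F=\Delta$, take $b_j=-w_j/\ell_j$ and $\mathbf a=\sum_jy_j\big(\ell_j^{-1}-\nu'(\ell_j^{-1})\big)\tilde\nabla w_j$. Since $w_j^2\le\ell_j\sum_iA_{ji}v_i^2x_i$,

$$\sum_jy_j\,\nu'(b_j^2)\le2\sum_iv_i^2\bar z_i\le C.$$

Each coordinate of $\mathbf a$ is centred under $\nu'$, and its gradient has the form (10) without the first term. Summing (10) over these coordinates gives

$$\nu'(|\mathbf a|^2)\le C\sum_jy_j|\tilde\nabla w_j|^2\,\nu'(\ell_j^{-2}).$$

For $y_j\ge1$, Lemma 2 with $w=1$ and $p=q=q_j$ gives $\nu'(\ell_j^{-2})\le CL/\ell_j(m)^2$. By (F1) and Cauchy–Schwarz,

$$|\tilde\nabla w_j|^2=\mathrm{Var}_{\nu'}w_j\le4\Big(\sum_iA_{ji}|v_i|m_i\Big)^2\le4\,\ell_j(m)\sum_iA_{ji}v_i^2m_i.$$

Hence $\nu'(|\mathbf a|^2)\le CL$, and $\mathrm{Var}_{\nu'}\Delta\le C\log^2(2d)$.

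*Step 3: conclusion.* Draw $(X,N_0)$ from the joint posterior and run either chain from $N_0$. By reversibility and (9), $\mathbb E(h(N_\tau)-h(N_0))^2\le128\,\tau$. Let $\xi_0$ be the median of $\xi(X)$, and put $\tilde\xi=\xi(X)-\xi_0$ and $\tilde h=h-\xi_0-\nu'(\Delta)$. With $u=\sqrt\Lambda/400$, Chebyshev's inequality gives

$$\mathbb P\big(|\tilde h(N_\tau)-\tilde\xi|\ge u\big)\le\nu(\mathsf B^c)+C\,\frac{\tau+\log^2(2d)}{\Lambda}.$$

By (F2), $\mathbb P(|\tilde\xi|\le u)\le1/100$. So if $\tau+\log^2(2d)\le c\Lambda$, then $\tilde h(N_\tau)$ and $\tilde\xi$ have the same sign with probability at least $0.97$.

The law of $N_0$ given $\tilde\xi>0$ is at most $2\mathbb Q_J$. From this initial law, $\tilde h(N_\tau)>0$ with probability at least $0.94$, whereas $\mathbb Q_J(\tilde h>0)\le0.53$. The distance to stationarity at time $\tau$ thus exceeds $1/4$. ∎

### C.4 Proof of Theorem 3

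We first take an exact denoiser, exact initial draws and no budget. Write $\mathbb Q_j=\mathbb Q_{\{1,\dots,j\}}$, and let $P_j$ be the corresponding time-$\tau$ kernel of Algorithm 1. Let $p_j$ be the conditional probability of the observed value of $Y_j$ given $Y_1,\dots,Y_{j-1}$. Then $g_j=\mathrm d\mathbb Q_j/\mathrm d\mathbb Q_{j-1}$ is $1/p_j$ times the indicator that the $j$-th row sum equals $Y_j$. From now on, $\mathbb E$ also averages over $Y$.

*Step 1: particle error.* Let $W_j$ be the product, over stages $j'\le j$, of the fraction of surviving particles divided by $p_{j'}$. It is zero after an abort. Let $\Gamma_j$ be $W_j$ times the empirical measure at the end of stage $j$.

Given $Y$ and the previous stages, $W_j$ is fixed, the new particles are independent, and $\Gamma_j(F)$ has mean $\Gamma_{j-1}(g_jP_jF)$. In particular, $\mathbb E[\Gamma_j|Y]=\mathbb Q_j$.

Fix $l\le d_y$ and a function $F$ with $|F|\le1$, possibly depending on $Y$. Define

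$$F_l=F,\quad F_{j-1}=g_jP_jF_j,\qquad\phi_l=1,\quad\phi_{j-1}=g_jP_j\phi_j.$$

Then $|F_j|\le\phi_j$, and $\Gamma_j(F_j)$ is a martingale with conditional mean $\mathbb Q_l(F)$ given $Y$. For $B\ge1$, split $F_j$ into its clipping to $[-B,B]$ and a remainder. Bounding each martingale increment separately gives

$$\mathbb E|\Gamma_l(F)-\mathbb Q_l(F)|\le\sum_{j=0}^l\Big(\frac B{\sqrt{n_p}}+2a_j\Big),\qquad a_j=\mathbb E\,\mathbb Q_j\big((\phi_j-B)_+\big). \tag{11}$$

*Step 2: bounding $a_j$.* Backward induction shows that $\mathbb Q_j(\phi_j)=1$ and that

$$\mathbb E[\phi_j(n)\,|\,Y_1,\dots,Y_j]=1\quad\text{for every array }n\text{ in the support of }\mathbb Q_j. \tag{12}$$

Indeed, $P_j$ depends only on $Y_1,\dots,Y_j$, and $g_j(n)$ has mean one given $Y_1,\dots,Y_{j-1}$.

Let $\psi=P_j\min(\phi_j,B)$. Since $\mathbb Q_{j-1}((\phi_{j-1}-B)_+)=\mathbb Q_j((P_j\phi_j-Bp_j)_+)$,

$$a_{j-1}\le a_j+\mathbb E\,\mathbb Q_j\big((\psi-Bp_j)_+\big). \tag{13}$$

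Decompose $\mathbb Q_j=\sum_\alpha\omega_\alpha\mathbb Q_{j,\alpha}$ along the components of the prior, with posterior weights $\omega_\alpha$. Let $\bar\psi_\alpha$ and $\sigma_\alpha$ be the mean and standard deviation of $\psi$ under $\mathbb Q_{j,\alpha}$. Since $\mathbb Q_j(\psi)\le1$, we have $\bar\psi_\alpha\le1/\omega_\alpha$. Hence

$$\mathbb Q_j\big((\psi-Bp_j)_+\big)\le\sum_\alpha\omega_\alpha\sigma_\alpha+\sum_\alpha\omega_\alpha\bar\psi_\alpha\,\mathbf 1\{\omega_\alpha p_j<1/B\}. \tag{14}$$

Consider the last sum. By (12), $\bar\psi_\alpha$ has mean at most one given $Y_1,\dots,Y_j$. The product $\omega_\alpha p_j$ is the conditional probability of the pair formed by the component and $Y_j$. Separating the values of $Y_j$ below $u=\lceil\sqrt B\rceil$ from the others, the expectation of the last sum is at most

$$\frac{n_\pi u}B+\mathbb P(Y_j\ge u)\le\frac{2n_\pi+\bar n}{\sqrt B}.$$

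For the first sum, Lemma 4 applied to each component gives $\sigma_\alpha^2\le\mathsf T_\alpha\mathcal D_{0,\alpha}(\psi)+\delta B^2$. The law of $N$ given $X$ and the observed rows does not depend on the component. Therefore

$$\sum_\alpha\omega_\alpha\mathcal D_{0,\alpha}(\psi)=\mathcal D_0(\psi)\le\mathcal D(\psi)\le B^2/\tau,$$

where the last step is the spectral bound $\lambda\mathrm e^{-2\tau\lambda}\le1/\tau$. By item 1 of Proposition 2,

$$\mathbb E\sum_\alpha\omega_\alpha\mathsf T_\alpha\le\bar{\mathsf T}:=1+C\bar n\log^5(2d/\delta).$$

Cauchy–Schwarz now bounds the expectation of the first sum in (14) by $B(\sqrt{\bar{\mathsf T}/\tau}+\sqrt\delta)$. As $a_l=0$, (13) yields

$$a_j\le d_y\Big(\frac{2n_\pi+\bar n}{\sqrt B}+B\sqrt{\bar{\mathsf T}/\tau}+B\sqrt\delta\Big).$$

Choose $B$, then $1/\delta$, $\tau$ and $n_p$, all polynomially large, so that (11) is at most $\zeta=\varepsilon/(16d_y)$ for all $l$ and $F$. Taking $F=1$ gives $\mathbb E|W_l-1|\le\zeta$. The empirical mean of $F$ differs from $\Gamma_l(F)$ by at most $|W_l-1|$, and the particles are exchangeable. The expected total variation error of the ideal algorithm is therefore at most $2\zeta$. Also, all $W_j$ are at least $1/2$ except with probability $2d_y\zeta$.

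*Step 3: learned denoiser and cost.* After weighting by $W_j$, each trajectory of stage $j$ is stationary for $\mathbb Q_j$. After averaging over $Y$, its state has the unconditional law of $N$. Under that law, with $e_0=0$, the Poisson identity gives, for $f\ge0$,

$$\mathbb E[N_{ji}f(Z-e_i)]=\mathbb E[A_{ji}K_i(Z)f(Z)]. \tag{15}$$

Couple the ideal and learned chains maximally until they separate. Let $E_j(z)=\sum_{i\ge1}A_{ji}|K_i(z)-[k_t^\theta(z)]_i|$. An unobserved row $j$ causes separation at rate at most $E_j(Z)$. In an observed row, a reinsertion from column sums $z$ causes separation with probability at most $E_j(z)/\sum_iA_{ji}K_i(z)$.

By (15), the mean separation rate due to row $j$ is at most $\mathbb E\,E_j(Z)$ in both cases. Summing over all rows gives $t\,\mathbb E\|K_t^\pi(Z_t)-k_t^\theta(Z_t)\|_1\le\eta$.

Now restrict to the stages at which $W_j\ge1/2$. The probability of a separation during these stages or at initialization is at most $n_p\eta(1+2d_y\tau)$. By Proposition 1, the expected number of jumps of the ideal algorithm during these stages is at most $4d_yn_p\tau\bar n$.

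Choose $\eta$ so that the separation bound is at most $\varepsilon/4$. By Markov's inequality, a budget of $Cd_yn_p(1+\tau\bar n)/\varepsilon$ calls is exceeded during these stages with probability at most $\varepsilon/4$. The total error is at most $2\zeta+2d_y\zeta+\varepsilon/2\le\varepsilon$. ∎
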